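# Undecidability and Size of Sequence Interpolants for Hybrid Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Craig interpolants in the standard decidable hybrid modal logics need not exist, but Jung, Kołodziejski and Wolter have shown that they can be chosen of elementary size when they do. We prove that this result does not extend from two formulae to three. It is undecidable whether three formulae of basic hybrid logic have a sequence interpolant, and no computable function bounds the size of a smallest one. The input needs neither @ nor the universal modality, while the interpolant may use both, as well as graded modalities. If no nominal occurs in two input formulae, then existence is Tower-complete for basic hybrid logic, with or without @. Even then, inputs of size $O(n)$ with two nominals can require interpolants whose size is a tower of $n$ exponentials. All lower bounds hold for triples in which each cut, taken alone, has the Craig interpolant $\top$ or $\bot$.

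## 1 Introduction

Suppose that $\varphi_1\wedge\dots\wedge\varphi_k$ is unsatisfiable, and let $\sigma_j$ consist of the symbols occurring on both sides of the cut between $\varphi_j$ and $\varphi_{j+1}$. A *sequence interpolant* consists of formulae $\theta_1,\dots,\theta_{k-1}$, with $\theta_j$ over $\sigma_j$, such that
$$\theta_{j-1}\wedge\varphi_j\models\theta_j\quad(1\le j\le k),\qquad\text{where }\theta_0=\top\text{ and }\theta_k=\bot .$$
For $k=2$ this is a Craig interpolant for $\varphi_1\to\neg\varphi_2$. Longer sequences are a standard tool in verification, where they turn the infeasibility of a program path into a Hoare-style proof [5, 7, 13]. In a logic with the Craig interpolation property (CIP), they can be computed one cut at a time. Without CIP this fails, because a poor choice of $\theta_1$ may leave no possible $\theta_2$.

We study this problem for the basic hybrid logic $\mathcal H$, its extensions $\mathcal H_@$ and $\mathcal H_{@,U}$, and their graded versions $\mathcal G,\mathcal G_@,\mathcal G_{@,U}$. As in [8], we write $\mathsf{HL}$ and $\mathsf{GHL}$ for the two families. These logics lack CIP, but the case $k=2$ is well understood. Existence is coNExpTime-complete for $\mathcal H$ and 2ExpTime-complete for $\mathcal H_{@,U}$ [1]. Jung, Kołodziejski and Wolter [8] construct interpolants of fourfold exponential size in all six logics. The revised version of their paper gives the optimal sizes, which are doubly exponential without the universal modality and triply exponential with it.

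Our main result is that neither decidability nor any computable size bound survives a third formula. Say that a triple has *trivial cuts* if $\varphi_2\wedge\varphi_3$ and $\varphi_1\wedge\varphi_2$ are both unsatisfiable. Then $\top$ is a Craig interpolant for the first cut and $\bot$ is one for the second.

**Theorem 1.** *Let $\mathcal L\in\mathsf{HL}\cup\mathsf{GHL}$. It is undecidable whether a triple of $\mathcal H$-formulae has a sequence interpolant in $\mathcal L$. Moreover, for every computable function $f$, some triple $\Phi$ of $\mathcal H$-formulae has a sequence interpolant in $\mathcal H$ but none in $\mathcal L$ of size at most $f(|\Phi|)$. Both statements hold for triples with trivial cuts.*

Call a nominal *private* if it occurs in only one $\varphi_j$. The proof of Theorem 1 uses both private and shared nominals. Private nominals alone already rule out an elementary bound. Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(n+1)=2^{\mathrm{tower}(n)}$.

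**Theorem 2.** *For every $n\ge2$ there is a triple of $\mathcal H$-formulae of size $O(n)$, with trivial cuts, one relation symbol and two nominals, both private, such that:*

1. *it has a sequence interpolant in $\mathcal H$ of size $\mathrm{tower}(O(n))$;*
2. *both components of every sequence interpolant in $\mathcal G_{@,U}$ have DAG-size at least $\mathrm{tower}(n)$.*

Finally, we show that Theorem 1 needs its shared nominals when $\mathcal L$ is $\mathcal H$ or $\mathcal H_@$.

**Theorem 3.** *Consider the problem whether a sequence of $\mathcal L$-formulae, all of whose nominals are private, has a sequence interpolant in $\mathcal L$. It is Tower-complete for $\mathcal L\in\{\mathcal H,\mathcal H_@\}$ and undecidable for $\mathcal L\in\{\mathcal H_{@,U},\mathcal G_{@,U}\}$. The lower bounds hold for triples with trivial cuts.*

The following example shows why the cuts cannot be treated separately.

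**Example 4.** Let $a,b$ be nominals and
$$\varphi_1=[R][R]a,\qquad \varphi_2=\langle R\rangle\langle R\rangle q\wedge\langle R\rangle\langle R\rangle\neg q,\qquad \varphi_3=[R][R]b .$$
The cuts are trivial and $\sigma_1=\sigma_2=\{R\}$. There is no sequence interpolant in $\mathcal H$, since formulae over $\{R\}$ cannot tell whether two paths end in the same point. ∎

Our lower bounds rest on two ideas.

**(zigzag)** Private nominals in $\varphi_1$ and $\varphi_3$ can force two points to be both $\sigma_1$-bisimilar and $\sigma_2$-bisimilar. Matching successors alternately for the two signatures produces an infinite zigzag, which we use as a second dimension.

**(signal)** A local statement about shared nominals yields a global implication between a $\sigma_1$-formula and a $\sigma_2$-formula. A sequence of such implications carries information a prescribed distance along a zigzag.

We use the first idea in a warm-up section to prove Theorem 2, and combine both in Section 4.

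**Related Work.** The closest work is [1, 8], from which we take the use of private nominals to enforce bisimilarity. It is observed in [8] that strongest consequences in $\mathcal H$ can be non-elementary, and proved that the existence of *uniform* interpolants is undecidable. Those notions quantify over all possible conclusions, whereas our problem concerns three given formulae. For two formulae, undecidability is known in richer settings: for interpolant existence in two-variable logic with two equivalence relations [17], and for counting-free separation in logics with counting, inverse and nominals [11]. The related notion of parallel interpolation is studied in [9, 10]. We know of no earlier work on the existence or size of sequence interpolants in modal logics without CIP.

The clocks in Section 3 adapt the yardstick method of Stockmeyer [15], as used for knowledge and time [6] and for products of modal logics [4]. The amalgams in Sections 3 and 5 are variants of the bisimulation products used in modal interpolation proofs [12].

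## 2 Preliminaries

Formulae of $\mathcal H$ are built from $\top$, propositional variables and nominals using $\neg$, $\wedge$ and diamonds $\langle R\rangle$ for relation symbols $R$. They are evaluated in Kripke models in which each nominal $a$ holds at exactly one point $a^{\mathcal M}$. Variables and nominals are called *atoms*. We write $\mathsf{ML}$ for the nominal-free fragment of $\mathcal H$.

The logic $\mathcal H_@$ adds $@_a\varphi$ ("$\varphi$ holds at $a^{\mathcal M}$"), and $\mathcal H_{@,U}$ also adds $\langle U\rangle\varphi$ ("$\varphi$ holds somewhere"). The graded versions add $\langle{\ge}n\,R\rangle\varphi$ and $\langle{\le}n\,R\rangle\varphi$, which count $R$-successors. All six logics are fragments of first-order logic with decidable entailment [16].

The *size* of a formula is the number of nodes in its syntax tree plus the number of digits in its grades. The size $|\Phi|$ of a sequence is the sum of the sizes of its members. The *DAG-size* of a formula is its number of distinct subformulae. A *signature* $\sigma$ is a finite set of atoms and relation symbols. We write $\mathcal L(\sigma)$ for the $\mathcal L$-formulae over $\sigma$, and $\top_\sigma$ for a tautology of linear size that contains exactly the symbols in $\sigma$.

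A *$\sigma$-bisimulation* relates only points that agree on the atoms in $\sigma$, and satisfies the back and forth conditions for the relation symbols in $\sigma$. Such points agree on $\mathcal H(\sigma)$. A *chain* for $\Phi=(\varphi_1,\dots,\varphi_k)$ consists of pointed models $\mathcal M_j,w_j\models\varphi_j$ such that $w_j$ and $w_{j+1}$ are $\sigma_j$-bisimilar for all $j<k$. The usual criterion for $k=2$ [1] generalizes as follows.

**Lemma 5.** *A sequence of $\mathcal H_{@,U}$-formulae has a sequence interpolant in $\mathcal H$ iff it has no chain.*

*Proof.* Given both a chain and an interpolant, induction gives $\mathcal M_j,w_j\models\theta_j$ for all $j$. This is impossible for $j=k$.

Suppose there is no interpolant. Put $\Theta_0=\{\top\}$, and let $\Theta_j$ be the set of $\mathcal H(\sigma_j)$-consequences of $\Theta_{j-1}\cup\{\varphi_j\}$. If $\Theta_{k-1}\cup\{\varphi_k\}$ were unsatisfiable, compactness would successively give $\theta_{k-1}\in\Theta_{k-1},\dots,\theta_1\in\Theta_1$ forming an interpolant. So this set has an $\omega$-saturated model $\mathcal M_k,w_k$.

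Given $\mathcal M_{j+1},w_{j+1}\models\Theta_j$, the $\mathcal H(\sigma_j)$-theory of $w_{j+1}$ is consistent with $\Theta_{j-1}\cup\{\varphi_j\}$, again by compactness. Let $\mathcal M_j,w_j$ be an $\omega$-saturated model of their union. In $\omega$-saturated models, points with the same $\mathcal H(\sigma_j)$-theory are $\sigma_j$-bisimilar [3, Chapter 2]. We thus obtain a chain. ∎

## 3 Warm-Up: Two Private Nominals

In this section there is a single relation symbol $R$, with modalities $\Diamond$ and $\Box$.

### 3.1 From Runs to Interpolants

Let $P$ be a finite set of variables and $P'=\{p'\mid p\in P\}$ a disjoint copy. A *history* consists of a frame, a distinguished point $w$, and valuations $V_t$ of $P$ for all $t\in\mathbb Z$. We write $x,t\models\chi$ if $\chi$ holds at $x$ when each $p$ is interpreted by $V_t(p)$ and each $p'$ by $V_{t+1}(p)$.

A *system* $\mathcal S$ consists of formulae $\iota\in\mathsf{ML}(\{R\}\cup P)$ and $\tau\in\mathsf{ML}(\{R\}\cup P\cup P')$. A *run of length* $N\in\mathbb N\cup\{\infty\}$ is a history with $w,0\models\iota$ and $w,t\models\tau$ for all integers $t\le N$, including the negative ones.

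Let $m$ be the maximal modal depth of $\iota$ and $\tau$. Let $P_d$ contain those $p$ for which $p'$ has an occurrence in $\tau$ under exactly $d$ modalities. Put
$$\gamma_{m+1}=\top,\qquad \gamma_d=\bigwedge_{p\in P_d}(p\leftrightarrow p')\wedge\Box\gamma_{d+1}\quad(0\le d\le m).$$
With a fresh variable $q$, the triple $\Phi_{\mathcal S}$ is
$$\begin{aligned}
\varphi_1&=\Box\Box a\wedge\top_P,\\
\varphi_2&=\Diamond\Diamond(q\wedge\Diamond\iota\wedge\Box\tau)\wedge\Diamond\Diamond(\neg q\wedge\Box\gamma_0)\wedge\top_{P\cup P'},\\
\varphi_3&=\Box\Box b\wedge\top_{P'} .
\end{aligned}$$
It has trivial cuts and size $O(|P|+|\iota|+|\tau|)$. Its signatures are $\sigma_1=\{R\}\cup P$ and $\sigma_2=\{R\}\cup P'$.

**Lemma 6.** *If $\mathcal S$ has no run of length $\infty$, then $\Phi_{\mathcal S}$ has a sequence interpolant in $\mathsf{ML}$ of modal depth at most $m+3$.*

*Proof.* For $i=1,2$, let $\eta_i$ be the conjunction of the formulae $\Diamond\Diamond\chi\to\Box\Box\chi$, where $\chi$ ranges over the $\mathsf{ML}(\sigma_i)$-formulae of depth at most $m+1$. There are finitely many up to equivalence. We have $\varphi_1\models\eta_1$ and $\varphi_3\models\eta_2$. So $(\eta_1,\neg\eta_2)$ is a sequence interpolant unless $\eta_1\wedge\varphi_2\wedge\eta_2$ has a model. From such a model we construct an infinite run.

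Write $\equiv_i^d$ for agreement on $\mathsf{ML}(\sigma_i)$-formulae of depth at most $d$. Since $\sigma_i$ is finite, $\equiv_i^{d+1}$-equivalent points have the same successors up to $\equiv_i^d$. The model contains points $u\models\Diamond\iota\wedge\Box\tau$ and $v\models\Box\gamma_0$ with $u\equiv_i^{m+1}v$ for both $i$.

A *zigzag of level* $d\in\{0,\dots,m\}$ is a sequence $(x_t,y_t)_{t\in\mathbb Z}$ such that $x_t$ is reachable from $u$ in exactly $d+1$ steps, $y_t$ is reachable from $v$ in exactly $d+1$ steps, and
$$y_t\equiv_1^{m-d}x_t\equiv_2^{m-d}y_{t+1}.$$
Form a frame whose points are the zigzags, tagged by their levels. The successors of a zigzag are the zigzags of the next level that succeed it in every component.

We can construct zigzags by matching successors one component at a time, in both directions. Hence every successor of $u$ is the component $x_0$ of a zigzag of level $0$. Likewise, below level $m$, every successor of a component $x_t$ is the corresponding component of a successor zigzag.

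Let $V_t(p)$ contain the zigzags with $x_t\models p$. At level $d$ and for $p\in P_d$, we have
$$x_t\models p'\iff y_{t+1}\models p'\iff y_{t+1}\models p\iff x_{t+1}\models p .$$
By induction on formulae, a subformula of $\iota$ or $\tau$ occurring under exactly $d$ modalities holds at time $t$ at a zigzag of level $d$ iff it holds at $x_t$. So any zigzag of level $0$ with $x_0\models\iota$ is the distinguished point of an infinite run. ∎

**Lemma 7.** *If $\mathcal S$ has a run of length $N<\infty$, then both components of every sequence interpolant for $\Phi_{\mathcal S}$ in $\mathcal G_{@,U}$ have DAG-size at least $N$. In particular, there is no such interpolant if $\mathcal S$ has an infinite run.*

*Proof.* We build one model. For each integer $t\le N$, take two fresh copies of the frame of the run, with distinguished points $x_t$ and $y_t$. In the first copy, interpret $P$ by $V_t$ and $P'$ by $V_{t+1}$. In the second, interpret both by $V_t$. Add the following points:

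- for $0\le n\le N$, a point $u_n$ with successors $\{x_t\mid t\le n\}$;
- for $0\le n<N$, a point $v_n$ with successors $\{y_t\mid t\le n+1\}$;
- for all $e,e'$ among the $u_n$ and $v_n$, a point $r_{e,e'}$ with two fresh successors, whose only successors are $e$ and $e'$, respectively.

The variables in $P\cup P'$ are false at the added points, and $q$ holds exactly at the $u_n$.

The submodel generated by $v_n$ is $\sigma_2$-isomorphic to the one generated by $u_n$, and $\sigma_1$-isomorphic to the one generated by $u_{n+1}$. Formulae $\langle U\rangle\chi$ have the same value everywhere, and neither signature contains a nominal. Hence $v_n$ agrees with $u_n$ on $\mathcal G_{@,U}(\sigma_2)$, and with $u_{n+1}$ on $\mathcal G_{@,U}(\sigma_1)$.

Let $(\theta_1,\theta_2)$ be an interpolant in which $\theta_i$ has fewer than $N$ subformulae. The successor sets of $u_0,\dots,u_N$ increase. So each subformula beginning with an $R$-modality, graded or not, changes its value at most once along this sequence. Thus, for some $n<N$, the points $u_n$ and $u_{n+1}$ agree on all subformulae of $\theta_i$.

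Put $v=v_n$. Put $u=u_n$ if $i=1$, and $u=u_{n+1}$ if $i=2$. Then $u$ and $v$ agree on all subformulae of both $\theta_1$ and $\theta_2$, and therefore so do $r_{u,u}$ and $r_{u,v}$. Interpret $a$ and $b$ as $u$. Now $r_{u,u}\models\varphi_1\wedge\varphi_3$, so both points satisfy $\theta_1\wedge\neg\theta_2$. But $r_{u,v}\models\varphi_2$, contradicting $\theta_1\wedge\varphi_2\models\theta_2$. ∎

### 3.2 Clocks

A *behaviour* of a formula $\chi$ is the $\mathbb Z$-indexed sequence of values of the variables at $w$, in a history with $w,t\models\chi$ for all $t$. An *$N$-clock* is a formula $\kappa$ with a designated variable $\mathsf{tick}$ such that the sets $\{t\mid\mathsf{tick}(t)\}$ arising in its behaviours are exactly the residue classes modulo $N$.

**Lemma 8.** *Let $\kappa$ be an $N$-clock, let $r\ge1$, and let $s$ and $\mathsf{in}_i,\mathsf{out}_i$ $(1\le i\le r)$ be fresh variables. There is a formula $\delta$, of size $|\kappa|+O(r)$ and modal depth one greater than that of $\kappa$, whose behaviours on these variables are exactly those in which:*

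1. *the times at which $s$ holds form a residue class modulo $N$;*
2. *$\mathsf{out}_i(t+N)=\mathsf{in}_i(t)$ for all $i$ and $t$.*

*Proof.* Write $\mathsf{link}(\alpha;\zeta,\beta)$ for $(\alpha\to\Box(\zeta\to\beta))\wedge(\neg\alpha\to\Box(\zeta\to\neg\beta))$. With further fresh variables $g$ and $e_i$, let $\delta$ be the conjunction of
$$\Box\kappa\wedge\Diamond\mathsf{tick}\wedge\Diamond g\wedge\Box(g\leftrightarrow g')\wedge\mathsf{link}(s;g,\mathsf{tick})$$
and, for all $i$,
$$\mathsf{link}(\mathsf{in}_i;\mathsf{tick},e_i')\wedge\mathsf{link}(\mathsf{out}_i;\mathsf{tick},e_i)\wedge\Box(\neg\mathsf{tick}\to(e_i\leftrightarrow e_i')).$$

Suppose $\delta$ always holds at $w$. Some successor always satisfies $g$, and $s$ holds exactly when that successor ticks. This gives (1). Given $t$, choose a successor that ticks at $t$. Its next tick is at $t+N$, so its variable $e_i$ satisfies
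$$\mathsf{in}_i(t)=e_i(t+1)=\dots=e_i(t+N)=\mathsf{out}_i(t+N).$$

Conversely, take values satisfying (1) and (2). Give a new point $N$ successors, namely the distinguished points of disjoint histories of $\kappa$, one for each residue class. Let $g$ hold at the successor that ticks together with $s$. At each successor put $e_i(t)=\mathsf{in}_i(t^-)$, where $t^-$ is its last tick strictly before $t$. Then $\delta$ always holds at the new point. ∎

**Lemma 9.** *Let $N_0=1$ and $N_{n+1}=N_n2^{N_n}$. One can construct, in time polynomial in $n$, an $N_n$-clock $\kappa_n$ of size $O(n+1)$ and modal depth $n$.*

*Proof.* Put $\kappa_0=\mathsf{tick}_0$. Apply Lemma 8 to $\kappa_n$ with $r=1$. With fresh $c$ and $\mathsf{tick}_{n+1}$, and $\oplus$ for exclusive or, let $\kappa_{n+1}$ be
$$\delta\wedge\big(c'\leftrightarrow(s'\vee(\mathsf{out}\wedge c))\big)\wedge\big(\mathsf{in}\leftrightarrow(\mathsf{out}\oplus c)\big)\wedge\big(\mathsf{tick}_{n+1}\leftrightarrow(s'\wedge\mathsf{out}\wedge c)\big).$$
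Cut $\mathbb Z$ into blocks of length $N_n$ that begin where $s$ holds. Read $\mathsf{out}$ on each block as a binary number, least significant bit first. The second and third conjuncts say that $c$ is the carry, and $\mathsf{in}$ the result, of adding one modulo $2^{N_n}$. By Lemma 8, this result is the number in the next block.

The last conjunct places a tick at the end of each block consisting of ones. So the ticks form a residue class modulo $N_{n+1}$. By the converse part of Lemma 8, every residue class occurs. ∎

*Proof of Theorem 2.* With a fresh variable $h$, let
$$\iota=\mathsf{tick}_n\wedge h,\qquad \tau=\kappa_n\wedge\big(h\to(h'\wedge\neg\mathsf{tick}_n')\big).$$
An infinite run would have no tick after time $0$, which is impossible. Lemma 6 gives an interpolant of depth at most $n+3$ over $O(n)$ variables. Every such modal formula has an equivalent of size $\mathrm{tower}(O(n))$.

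If the clock ticks at the multiples of $N_n$, and $h$ holds exactly for $t\ge0$, we obtain a run of length $N_n-2$. This is at least $\mathrm{tower}(n)$ for $n\ge2$, so Lemma 7 gives the lower bound. ∎

The class Tower consists of the problems decidable in space $\mathrm{tower}(p(n))$ for some elementary $p$. Hardness refers to elementary reductions [14].

**Lemma 10.** *For every $\mathcal L\in\mathsf{HL}\cup\mathsf{GHL}$, it is Tower-hard to decide whether $\Phi_{\mathcal S}$ has a sequence interpolant in $\mathcal L$.*

*Proof.* Fix a deterministic one-tape machine with such a space bound. We assume that it never moves left of its first cell and that halting configurations repeat forever. Given an input, let $\ell$ be its length plus two. Compute in elementary time an $n$ such that $N=N_n$ exceeds both $\ell$ and the space bound plus two.

Write configurations as words of length $N$ that begin with a marker $\#$, with the state attached to the scanned cell. Let $\xi_0\xi_1\cdots$ be the concatenation of the successive configurations. Then $\xi_t$ is the blank symbol for $\ell\le t<N$. For a function $f$ depending only on the machine, $\xi_{t+N}=f(\xi_{t-1},\xi_t,\xi_{t+1})$ for all $t\ge1$.

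Apply Lemma 8 to $\kappa_n$, with a pair $\mathsf{in}_\alpha,\mathsf{out}_\alpha$ for each letter $\alpha$. Let $\iota=s\wedge h_0$. Let $\tau$ be the conjunction of $\delta$, of $\neg p_\alpha$ for all letters $\alpha$ containing an accepting state, and of all instances of
$$\begin{gathered}
h_i\to(p_{\xi_i}\wedge h_{i+1}')\quad(i<\ell),\qquad h_\ell\to(p_{\xi_\ell}\wedge(s'\vee h_\ell')),\\
\mathsf{out}_\alpha\to p_\alpha,\qquad p_\alpha\to\mathsf{prev}_\alpha',\qquad p_\#\to\mathsf{in}_\#,\qquad(\mathsf{prev}_\alpha\wedge p_\beta\wedge p_\zeta')\to\mathsf{in}_{f(\alpha,\beta,\zeta)} .
\end{gathered}$$
In an infinite run, induction shows that $p_{\xi_t}$ holds at each time $t\ge0$. So the machine does not accept.

Conversely, suppose it does not accept. Let $p_\alpha(t)$ hold iff $t\ge0$ and $\xi_t=\alpha$, and let $\mathsf{in}_\alpha(t)$ hold iff $t\ge0$ and $\xi_{t+N}=\alpha$. Put $\mathsf{prev}_\alpha(t)=p_\alpha(t-1)$ and $\mathsf{out}_\alpha(t)=\mathsf{in}_\alpha(t-N)$. Let $s$ hold at the multiples of $N$, let $h_i$ hold only at time $i$ for $i<\ell$, and let $h_\ell$ hold at times $\ell,\dots,N-1$. Lemma 8 turns these values into an infinite run.

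By Lemmas 6 and 7, an interpolant exists iff the machine accepts. ∎

## 4 Shared Nominals: Undecidability

The zigzags of Section 3 were constrained only to bounded depth. We now constrain them at every depth, starting from a combinatorial problem.

### 4.1 Line Systems

A *line system* consists of a finite set $K$, a relation $\to$ on $K$, an irreflexive relation $\mathsf{Cl}\subseteq K\times K$ of *clashes*, and a function $c^0:\mathbb Z\to K$ of period $6$.

A *row* is a function $c:\mathbb Z\to K$. It is *admissible* if $(c(i),c(j))\notin\mathsf{Cl}$ whenever $|i-j|\le2$. We write $c\to c'$ if $c(i)\to c'(i)$ for all $i$. A set $\mathcal C$ of admissible rows is *closed* if, whenever $c\in\mathcal C$ and $c(i)\to s$, there is $c'\in\mathcal C$ with $c\to c'$ and $c'(i)=s$. The system is *solvable* if $c^0$ belongs to a closed set.

**Lemma 11.** *Solvability of line systems is undecidable.*

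*Proof.* Let $\mathcal T\subseteq Q^4$ be a set of Wang tiles over a finite nonempty set $Q$ of colours. It is undecidable whether $\mathcal T$ tiles the plane [2] or, equivalently by compactness, the upper half-plane.

Put $K=\{\mathsf{on},\mathsf{off}\}\cup(\mathbb Z_3\times(Q^4\cup\{*\}))$. For $t,t'\in Q^4$ and $j\in\mathbb Z_3$, the transitions are:

- $\mathsf{on}\to\mathsf{on}$, $\mathsf{on}\to\mathsf{off}$ and $\mathsf{off}\to\mathsf{off}$;
- $(j,*)\to(j,t)$;
- $(j,t)\to(j,t')$ if $\mathrm{up}(t)=\mathrm{down}(t')$.

The clashes are:

- $(\mathsf{on},\mathsf{off})$;
- $(\mathsf{on},(j,t))$ if $t\notin\mathcal T$;
- $((j,t),(j+1,t'))$ if $\mathrm{right}(t)\ne\mathrm{left}(t')$.

Let $c^0(2i)=(i\bmod3,*)$ and $c^0(2i+1)=\mathsf{on}$. This row is admissible.

Call a row *regular* if its odd positions hold $\mathsf{on}$ or $\mathsf{off}$, and each position $2i$ holds some $(i\bmod3,t_i)$ with $t_i\in Q^4$. Successors of $c^0$ and of regular rows are regular. A regular row is admissible iff all odd positions agree, consecutive $t_i$ match horizontally, and, if the odd positions hold $\mathsf{on}$, all $t_i$ belong to $\mathcal T$.

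In a closed set containing $c^0$, repeated use of $\mathsf{on}\to\mathsf{on}$ at position $1$ gives admissible rows $c^0\to c^1\to c^2\to\cdots$ containing $\mathsf{on}$. The rows $c^1,c^2,\dots$ describe a tiling of the half-plane.

Conversely, a tiling gives such rows. Let $\mathcal C$ consist of $c^0,c^1,\dots$ and all admissible regular rows containing $\mathsf{off}$. Suppose $c\in\mathcal C$ and $c(i)\to s$. If $s=\mathsf{on}$, then $c=c^h$ for some $h$, and we take $c^{h+1}$. Otherwise we take a row containing $\mathsf{off}$ with $s$ at position $i$. Such rows may use all quadruples, so the remaining ones can be given the required lower colours and matching horizontal colours. Hence $\mathcal C$ is closed. ∎

### 4.2 The Reduction

Fix a line system. We use relation symbols $R,S$ and $X_i,Y_i,Z_i$ for $i\in\mathbb Z_6$, and nominals $n^\pi_1,\dots,n^\pi_7$ for each clash $\pi$. Both $\sigma_1$ and $\sigma_2$ contain all these relation symbols. In addition, $\sigma_1$ contains the $n^\pi_j$ with $j$ odd, and $\sigma_2$ those with $j$ even. Put
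$$\alpha^\pi_j=\langle S\rangle^{j+1}n^\pi_j .$$

The remaining symbols are relation symbols $A_1,A_2$, a variable $q$, nominals $a_i,b_i$ for $i\in\mathbb Z_6$, and the elements of $K$, which we regard as nominals. For $s\in K$ let
$$\psi_s=\bigwedge_{s\to s'}\langle R\rangle s'\;\wedge\;[R]\Big(\bigvee_{s\to s'}s'\Big)\;\wedge\bigwedge_{\pi=(s,s')\in\mathsf{Cl}}\alpha_1^\pi\;\wedge\bigwedge_{\pi=(s',s)\in\mathsf{Cl}}\neg\alpha_7^\pi .$$
The triple $\Phi$ is
$$\begin{aligned}
\varphi_1&=\top_{\sigma_1}\wedge\bigwedge_{i\in\mathbb Z_6}\big([Z_i]c^0(i)\wedge[Y_i]a_i\wedge[X_{i+1}]a_i\big)\wedge\bigwedge_{s\in K}\langle A_1\rangle(s\wedge\psi_s),\\
\varphi_2&=\bigwedge_{i\in\mathbb Z_6}\big(\langle X_i\rangle q\wedge\langle Y_i\rangle\neg q\wedge\langle Z_i\rangle\top\big)\wedge\bigwedge_{\pi\in\mathsf{Cl},\ 1\le j\le6}\langle A_2\rangle\big(n^\pi_j\wedge\langle S\rangle n^\pi_{j+1}\big),\\
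\varphi_3&=\top_{\sigma_2}\wedge\bigwedge_{i\in\mathbb Z_6}\big([X_i]b_i\wedge[Y_i]b_i\wedge[Z_i]b_i\big).
\end{aligned}$$
The signatures at its cuts are indeed $\sigma_1$ and $\sigma_2$, and the cuts are trivial because of $q$. If $\varphi_2$ holds somewhere in a model, then
$$\alpha^\pi_j\to\alpha^\pi_{j+1}\quad\text{holds at every point of that model}\qquad(1\le j\le6).\tag{Sig}$$
We write $\sim_i$ for $\sigma_i$-bisimilarity.

**Lemma 12.** *If $\Phi$ has a chain, then the line system is solvable.*

*Proof.* Let $\mathcal M_j,w_j$ $(j=1,2,3)$ be a chain. Call a row $c$ *realized* if there are points $x_i,y_i,z_i$ of $\mathcal M_2$, for $i\in\mathbb Z$, with
$$c(i)^{\mathcal M_1}\sim_1z_i\sim_2y_i,\qquad x_i\sim_2y_i\sim_1x_{i+1}.\tag{Comb}$$
We show that the realized rows form a closed set containing $c^0$.

*The initial row.* Choose $X_i$-, $Y_i$- and $Z_i$-successors $x_i,y_i,z_i$ of $w_2$, periodically in $i$. Since $w_1\sim_1w_2$, the point $z_i$ is $\sigma_1$-bisimilar to $c^0(i)^{\mathcal M_1}$, and both $y_i$ and $x_{i+1}$ are $\sigma_1$-bisimilar to $a_i^{\mathcal M_1}$. Since $w_2\sim_2w_3$, all of $x_i,y_i,z_i$ are $\sigma_2$-bisimilar to $b_i^{\mathcal M_3}$. So $c^0$ is realized.

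*Successors.* Regard the names $c(i),x_i,y_i,z_i$ as distinct vertices. The conditions in (Comb) are then the edges of a tree. If $c(i)\to s$, then $s^{\mathcal M_1}$ is an $R$-successor of $c(i)^{\mathcal M_1}$. Starting from this vertex, move outwards through the tree and choose a matching $R$-successor at each vertex. By $\psi_{c(j)}$, the successor chosen at $c(j)$ is named by some $c'(j)$ with $c(j)\to c'(j)$, and we take $c'(i)=s$. The row $c'$ is realized.

*Admissibility.* Suppose $c$ is realized and $\pi=(c(i),c(j))$ is a clash with $|i-j|\le2$. Then $i\ne j$, and there are points of $\mathcal M_2$ with
$$z_i=u_1\sim_2u_2\sim_1u_3\sim_2u_4\sim_1u_5\sim_2u_6=z_j .$$
For $j=i+2$ take $z_i,y_i,x_{i+1},y_{i+1},x_{i+2},z_{i+2}$. For $j=i+1$ take $z_i,y_i,x_{i+1}$, followed by $z_{i+1}$ three times. For $j<i$ reverse the corresponding sequence.

By $\psi_{c(i)}$ we have $u_1\models\alpha_1^\pi$. If $u_h\models\alpha^\pi_h$ and $h\le5$, then $u_h\models\alpha^\pi_{h+1}$ by (Sig). This formula is over $\sigma_2$ for odd $h$ and over $\sigma_1$ for even $h$, so it also holds at $u_{h+1}$. Thus $z_j\models\alpha_6^\pi$, and hence $z_j\models\alpha^\pi_7$. The latter is a $\sigma_1$-formula, so it holds at $c(j)^{\mathcal M_1}$. This contradicts $\psi_{c(j)}$. ∎

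For the converse, we must show that the signals impose no further constraints on rows.

**Lemma 13.** *If the line system is solvable, then there is a single model $\mathcal M$ with points $w_1\sim_1w_2\sim_2w_3$ such that $\mathcal M,w_j\models\varphi_j$ for $j=1,2,3$.*

*Proof.* Let $\mathcal C\ni c^0$ be closed. Define the shifts of a row by $c^\pm(i)=c(i\pm1)$. Shifts and unions of closed sets are closed, so we may assume that $\mathcal C$ is invariant under shifts.

The *main points* of $\mathcal M$ are the elements of $K$, each naming itself, and points $x_c,y_c,z_c$ for $c\in\mathcal C$. On $K$, interpret $R$ by $\to$. Whenever $c\to c'$ in $\mathcal C$, add $R$-edges from $x_c$ to $x_{c'}$, from $y_c$ to $y_{c'}$, and from $z_c$ to $z_{c'}$. Let $q$ hold exactly at the $x_c$. We carry out the next two steps separately for each clash $\pi=(s,s')$, omitting the superscript $\pi$.

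*Levels.* Put $\lambda(s)=1$, $\lambda(s')=9$, and $\lambda=5$ on the rest of $K$. For $c\in\mathcal C$ let
$$\mu(c)=\min_{j\in\mathbb Z}\big(\lambda(c(j))+2|j|+1\big).$$
This number is even, and $|\mu(c)-\mu(c^+)|\le2$. Moreover,
$$\lambda(c(0))-1\le\mu(c)\le\lambda(c(0))+1 .$$
The term for $j=0$ gives the upper bound. A term with $j\ne0$ is at least $\lambda(c(j))+3$, which suffices for the lower bound unless $c(j)=s$ and $c(0)=s'$. In that case admissibility gives $|j|\ge3$, so the term is at least $8$.

Assign levels to the main points by putting $\ell=\lambda$ on $K$ and
$$\ell(z_c)=\min\{\mu(c),\lambda(c(0))\},\quad\ \ell(y_c)=\min\{\mu(c),\mu(c^+)+1\},\quad\ \ell(x_c)=\min\{\mu(c),\mu(c^-)+1\}.$$
The inequalities above give the following.

- (a) The levels of $x_c,y_c,z_c$ lie in $\{j,j+1\}$ for the odd number $j=\mu(c)-1$.
- (b) The levels of $c(0)$ and $z_c$ lie in $\{j,j+1\}$ for the even number $j=\lambda(c(0))-1$.
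- (c) The levels of $y_c$ and $x_{c^+}$ lie in $\{j,j+1\}$ for the even number $j=\min\{\mu(c),\mu(c^+)\}$.

*Branches.* Add points $n_1,\dots,n_7$, each naming itself. For $1\le j\le8$, add an $S$-path $B_j$ with eight points, namely $j$ fresh points followed by $n_j,\dots,n_7$. Give each main point of level $\ell$ an $S$-edge to the first point of every $B_j$ with $\min\{\ell,8\}\le j\le8$. A main point then satisfies $\alpha_j$ iff its level is at most $j$. In particular, $s\models\alpha_1$ and $s'\models\neg\alpha_7$.

The labels along $B_j$ and $B_{j+1}$ differ only in the nominal $n_j$. So the $S$-successors added to points of levels $j$ and $j+1$ are the same up to $\sim_1$ if $j$ is even, and up to $\sim_2$ if $j$ is odd. For $j\ge8$ they are identical.

*Bisimulations.* We claim that, for all $c\in\mathcal C$,
$$x_c\sim_2y_c\sim_2z_c,\qquad c(0)\sim_1z_c,\qquad y_c\sim_1x_{c^+}.$$
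It suffices to check that adding these pairs to $\sim_2$ and $\sim_1$, respectively, gives bisimulations. Main points satisfy no atoms from $\sigma_1\cup\sigma_2$. The conditions for $S$ follow from (a)–(c). The conditions for $R$ hold by definition in the first case, by closedness in the second, and by shift invariance in the third.

*Roots.* For $i\in\mathbb Z_6$, let $d_i\in\mathcal C$ be the row $j\mapsto c^0(i+j)$. Add three points with the following successors.

| | $X_i$ | $Y_i$ | $Z_i$ |
|---|---|---|---|
| $w_1$ | $y_{d_{i-1}}$ | $y_{d_i}$ | $c^0(i)$ |
| $w_2$ | $x_{d_i}$ | $y_{d_i}$ | $z_{d_i}$ |
| $w_3$ | $x_{d_i}$ | $x_{d_i}$ | $x_{d_i}$ |

Let $a_i$ name $y_{d_i}$ and let $b_i$ name $x_{d_i}$. Add $A_1$-edges from $w_1$ to all of $K$, and $A_2$-edges from $w_2$ to all $n^\pi_j$. Then $w_j\models\varphi_j$ for each $j$. Since $d_{i-1}^+=d_i$ and $d_i(0)=c^0(i)$, the claim gives $w_1\sim_1w_2\sim_2w_3$. ∎

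*Proof of Theorem 1.* Let $\chi^\bullet$ result from $\chi$ by replacing each $\langle T\rangle$, for every relation symbol $T$, by $\langle T\rangle\langle T\rangle$. This preserves signatures. It also preserves entailment, since it amounts to reading $T$ as $T\circ T$. In particular, $\Phi^\bullet$ has trivial cuts.

If the line system is unsolvable, then Lemmas 12 and 5 give a sequence interpolant in $\mathcal H$ for $\Phi$, and hence one for $\Phi^\bullet$.

If it is solvable, take $\mathcal M$ from Lemma 13. Replace each $T$-edge by infinitely many $T$-paths of length two, whose midpoints are fresh and satisfy no atoms. In the resulting model, $w_j\models\varphi_j^\bullet$. A simultaneous induction on formulae shows that the following pairs agree on $\mathcal G_{@,U}(\sigma_i)$:

- points that were $\sigma_i$-bisimilar in $\mathcal M$;
- midpoints of $T$-edges, for the same $T\in\sigma_i$, whose targets were $\sigma_i$-bisimilar in $\mathcal M$.

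Indeed, formulae beginning with $@_a$ or $\langle U\rangle$ have the same value everywhere, and a midpoint has exactly one successor. At an old point, the number of $T$-successors satisfying a given subformula is zero or infinite. By the induction hypothesis, the case that applies depends only on the point's bisimilarity class.

A sequence interpolant in $\mathcal G_{@,U}$ would now make $\theta_1$ true at $w_1$ and $w_2$, and then $\theta_2$ true at $w_2$ and $w_3$. This contradicts $w_3\models\varphi_3^\bullet$.

So for each of the six logics $\mathcal L$, the triple $\Phi^\bullet$ has a sequence interpolant in $\mathcal L$ iff it has one in $\mathcal H$ iff the line system is unsolvable. This is undecidable by Lemma 11. A computable size bound would make it decidable, since there would be finitely many candidates, each of which can be checked. ∎

**Corollary 14.** *For every $\mathcal L\in\mathsf{HL}\cup\mathsf{GHL}$, it is undecidable whether a triple of $\mathcal H_{@,U}$-formulae with trivial cuts and only private nominals has a sequence interpolant in $\mathcal L$.*

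*Proof.* Drop the nominals $n^\pi_j$, and take each $\alpha^\pi_j$ to be a variable, in $\sigma_1$ for odd $j$ and in $\sigma_2$ for even $j$. Replace the $A_2$-conjuncts of $\varphi_2$ by $[U](\alpha^\pi_j\to\alpha^\pi_{j+1})$. Then (Sig) still holds, so Lemma 12 is unaffected.

In Lemma 13, omit the branches and let $\alpha^\pi_j$ hold exactly at the main points whose level for $\pi$ is at most $j$. Now (a)–(c) give agreement on the atoms of the relevant signature. The proof of Theorem 1 applies with $U$ left unchanged, since the new conjuncts also hold at midpoints. ∎

## 5 Private Nominals: Upper Bound

It remains to prove membership in Tower. We do so by bounding the size of chains.

**Lemma 15.** *Let $\Phi=(\varphi_1,\dots,\varphi_k)$ be a sequence of $\mathcal H_@$-formulae of size $n$ in which all nominals are private. If $\Phi$ has a chain, then it has one whose models have at most $\mathrm{tower}(O(n^2))$ points.*

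*Proof.* Fix a chain $\mathcal M_j,w_j$ with disjoint domains, and let $m\le n$ bound the nesting depth of diamonds in $\Phi$. We keep the models intact near their roots and nominals, and replace the rest by amalgams of models constructed for smaller signatures.

*Signatures.* For $0\le l\le k+1$, let $\Sigma_l$ contain the symbols occurring both in some $\varphi_i$ with $i\le l$ and in some $\varphi_j$ with $j\ge l$. For a nonempty interval $I$ put $\Sigma_I=\bigcap_{l\in I}\Sigma_l$. Thus $\Sigma_{[j,j]}$ contains all symbols of $\varphi_j$, and $\Sigma_{[j,j+1]}=\sigma_j$.

Call $I=[i,j]$ *inner* if $I\subseteq[1,k]$. Otherwise $\Sigma_I=\emptyset$. For inner $I$ put $I^-=[i-1,j]$, $I^+=[i,j+1]$ and $I^\pm=[i-1,j+1]$. Then $\Sigma_{I^-}\cap\Sigma_{I^+}=\Sigma_{I^\pm}$.

*States.* The *anchors* of $\mathcal M_l$ are $w_l$ and the points named by nominals of $\varphi_l$. Let $I$ be inner, and let $x$ be a point of some $\mathcal M_l$ with $l\in I$. Call $x$ *$I$-anchored* if it is $\Sigma_I$-bisimilar to an anchor of some $\mathcal M_{l'}$ with $l'\in I$. It is then $J$-anchored for every inner $J\supseteq I$.

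An *$I$-state* is a pair $s=(x,r)$, where $r$ assigns a number in $\{0,\dots,m+1\}$ to each inner $J\supseteq I$. We require that $r$ be monotone under inclusion, and that $r(J)=m+1$ iff $x$ is $J$-anchored. The state is *live* if $r(I)>0$.

For $R\in\Sigma_I$, the $R$-successors of $s$ are the states $(y,r_y)$, where $y$ is an $R$-successor of $x$ and
$$r_y(J)=\begin{cases}m+1&\text{if $y$ is $J$-anchored,}\\ \max\{r(J)-1,0\}&\text{otherwise.}\end{cases}$$
By restricting $r$, we also regard $s$ as a $J$-state for every inner $J\supseteq I$. This commutes with taking successors, and live states remain live.

*The induction.* By downward induction on the length of $I$, we construct finite $\Sigma_I$-models $F_I$, in which nominals are treated as variables, and maps $g_I$ from states to $F_I$. If $I$ is not inner, then $F_I$ is a single point and all maps into it are constant.

For inner $I$ and $J\in\{I^-,I^+\}$, we also construct a surjective *morphism* $\rho_{IJ}:F_I\to F_J$. This means that it preserves the values of the atoms in $\Sigma_J$, and maps the $R$-successors of each point onto those of its image for all $R\in\Sigma_J$. We maintain three properties.

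1. $\rho_{IJ}(g_I(s))=g_J(s)$.
2. If $s=(x,r)$ is live, then $g_I(s)$ satisfies the same $\Sigma_I$-atoms as $x$. For $R\in\Sigma_I$, its $R$-successors are exactly the $g_I$-images of the $R$-successors of $s$.
3. If $x$ and $x'$ are $\Sigma_I$-bisimilar, then $g_I(x,r)=g_I(x',r)$.

Let $D$ be the set of pairs $(e^-,e^+)\in F_{I^-}\times F_{I^+}$ whose components have the same image in $F_{I^\pm}$. Evaluate the atoms of $\Sigma_{I^-}$ at $e^-$ and those of $\Sigma_{I^+}$ at $e^+$. These prescriptions agree on common atoms. All other atoms are false. For $R\in\Sigma_I$, join two pairs by an $R$-edge if there is such an edge in each component whose signature contains $R$.

Both projections from $D$ are surjective, because the maps to $F_{I^\pm}$ are. They are also morphisms. To see this, let $f^-$ be an $R$-successor of $e^-$, where $R\in\Sigma_{I^-}$. If $R\in\Sigma_{I^+}$, the two morphisms to $F_{I^\pm}$ give an $R$-successor $f^+$ of $e^+$ with $(f^-,f^+)\in D$. Otherwise any $f^+$ with $(f^-,f^+)\in D$ will do. The other projection is symmetric.

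For an $I$-state $s=(x,r)$, the pair $d(s)=(g_{I^-}(s),g_{I^+}(s))$ belongs to $D$ by (1) for the larger intervals. Define $g_I(s)$ as follows, regarding values of different kinds as distinct.

- If $r(I)=0$, it is $d(s)$.
- If $r(I)=m+1$, it is the $\Sigma_I$-bisimilarity class of $x$.
- Otherwise it is the tuple consisting of $r(I)$, $d(s)$, the $\Sigma_I$-atoms true at $x$, and, for each $R\in\Sigma_I$, the set of $g_I$-values of the $R$-successors of $s$.

In the last case each successor has $r_y(I)\in\{m+1,r(I)-1\}$, so the definition is well-founded. The same induction proves (3), because $\Sigma_I$-bisimilar successors receive the same function $r_y$.

Live states with the same $g_I$-value have the same $d$-value, the same atoms, and the same sets of successor values. For tuples this holds by definition. For bisimilarity classes it follows from (3), since $r$ is then constantly $m+1$.

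We can therefore define $F_I$ as $D$ together with the values of live states, whose atoms and outgoing edges are given by (2). Define $\rho_{IJ}$ as the projection on $D$, and by (1) on the new points. It satisfies the morphism conditions at the new points by (2) for $I$ and $J$, and trivially if $J$ is not inner. This completes the induction.

*The new chain.* Let $I=[j,j]$. A nominal of $\varphi_j$ is private, so it belongs to neither $\Sigma_{I^-}$ nor $\Sigma_{I^+}$ and is false throughout $D$. It therefore holds at exactly one point of $F_I$, the class of the anchor that it names.

By (2) and induction on formulae, $x$ and $g_I(x,r)$ agree on each subformula of $\varphi_j$ whose diamond depth is less than $r(I)$. In the case of $@_a$ we use that anchors have $r(I)=m+1$. Hence the image of $w_j$ in $F_{[j,j]}$ satisfies $\varphi_j$. By (1) and (3), the images of $w_j$ and $w_{j+1}$ are sent by morphisms to the same point of $F_{[j,j+1]}$. They are thus $\sigma_j$-bisimilar.

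*Size.* There are at most $2n$ anchors. If $\nu_h$ counts the values of $g_I$ on states with $r(I)=h$, then $\nu_0\le|D|$ and
$$\nu_h\le|D|\cdot2^n\cdot2^{n(\nu_{h-1}+2n)}\qquad(1\le h\le m).$$
So $|F_I|$ is at most $O(n)$-fold exponential in $|F_{I^-}|\cdot|F_{I^+}|+n$. The induction has $k\le n$ levels, which gives the bound. ∎

*Proof of Theorem 3.* If all nominals are private, then no $\sigma_j$ contains a nominal, so $\mathcal H_@(\sigma_j)=\mathcal H(\sigma_j)$. By Lemmas 5 and 15, existence for $\mathcal H$ and $\mathcal H_@$ is decided by searching for a chain of size $\mathrm{tower}(O(n^2))$. This places the problem in Tower. The lower bounds are Lemma 10 and Corollary 14. ∎

## 6 Discussion

The elementary bounds of [8] cannot be extended to sequence interpolants, in any of the six logics. Since a path is a tree, our lower bounds also apply to the tree interpolants used for recursive programs [5]. We close with two directions that remain open.

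**Restricting the Input.** For $\mathcal H$ and $\mathcal H_@$ with private nominals, Theorem 3 implies a computable bound on the size of smallest sequence interpolants. We have not shown that a tower of polynomial height suffices beyond the triples of Section 3. For $\mathcal G$ and $\mathcal G_@$ with private nominals, we have shown Tower-hardness but not decidability. All our lower bounds use incomparable signatures $\sigma_1$ and $\sigma_2$, so it is natural to ask what happens when the signatures are ordered by inclusion.

**Extending the Interpolant Language.** In first-order logic every unsatisfiable sequence has an interpolant. For the triples of Theorem 2 there is even one of constant size: let $\theta_1$ say that at most one point is reachable in exactly two steps, and let $\theta_2=\bot$. Theorem 1 shows that @, the universal modality and counting do not restore computable bounds. It would be interesting to know which first-order fragments do.
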